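# The exact cost of Gibbs sampling for variable selection in sliced inverse models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise procedures can miss predictors whose marginal effects are weak and whose joint effect is strong. Jiang and Liu (2014) suggested that Gibbs sampling might do better. We prove that it does, and determine by how much. Under their sliced inverse model, with weak effects and correlated predictors, the single-site Gibbs sampler needs $p^{1+\Gamma+o(1)}$ updates to reach the true model from the worst nonrandom start. Here $p$ is the number of predictors and $\Gamma$ is an explicit functional of the population likelihood ratios. The posterior may have local modes. If a stepwise procedure succeeds by examining $t$ predictors at a time, at a cost of $p^t$, then for uncorrelated predictors the sampler succeeds at a cost of about $p^{t/4+2}$. The constant $1/4$ is sharp, and a smaller power saving holds under correlation. In particular, for uncorrelated predictors and sample sizes arbitrarily close to the information-theoretic limit, the sampler costs at most about the fourth root of exhaustive search.

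## 1. Introduction

A variable selection method consists of a score for comparing models and a rule for searching among them. When predictors act jointly, the search is often the harder part. The true model may have by far the best score while its small submodels look like noise. Stepwise search then stops too early, and exhaustive search is too expensive. Markov chain Monte Carlo has long served as a compromise [George and McCulloch (1993); Zhang and Liu (2007)], on the grounds that a sampler can pass through poor models on its way to a good one. This article measures the value of that ability.

### 1.1. Stepwise selection under the sliced inverse model

Divide the range of a response $Y$ into slices $S_1,\dots,S_H$, as in Li (1991). We condition on the slice memberships of $n$ independent observations, of which $n_h=n\omega_h$ fall in $S_h$. Jiang and Liu (2014) modeled the predictors $\mathbf X\in\mathbb R^p$ by

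$$
\begin{aligned}
\mathbf X_{\mathcal A}\mid Y\in S_h&\sim \mathrm{MVN}(\mu_h,\Sigma_h),\\
\mathbf X_{\mathcal A^c}\mid \mathbf X_{\mathcal A},\,Y\in S_h&\sim \mathrm{MVN}(\alpha+\beta^T\mathbf X_{\mathcal A},\Sigma_0).
\end{aligned}\tag{1.1}
$$

The set $\mathcal A$ indexes the $s$ relevant predictors. The log-likelihood ratio of a candidate set $\mathcal C$ against the empty set is

$$
\ell(\mathcal C)=\frac n2\Big\{\log\det\widehat\Sigma_{\mathcal C}-\sum_h\omega_h\log\det\widehat\Sigma_{h,\mathcal C}\Big\},\tag{1.2}
$$

where the matrices are the overall and within-slice sample covariances of $\mathbf X_{\mathcal C}$. Their procedure, SIRI, adds or deletes one predictor at a time according to $\widehat D^*_{j|\mathcal C}=(2/n)\{\ell(\mathcal C\cup\{j\})-\ell(\mathcal C)\}$. Each step evaluates $O(p)$ models.

The consistency of SIRI requires the relevant predictors to be detectable one after another. In their concluding remarks, Jiang and Liu proposed Gibbs sampling as a possible remedy when marginal effects are too weak for this, and left a Bayesian treatment to future work.

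### 1.2. Introducing the Gibbs sampler

Consider two slices of equal size. The redundant predictors are independent standard normal, and the relevant ones satisfy

$$
\mathbf X_{\mathcal A}\mid\text{slice}\ \sim\ \mathrm{MVN}\big(\pm\mu\mathbf 1,\ \mathbf I-\mu^2\mathbf 1\mathbf 1^T\pm\rho(\mathbf 1\mathbf 1^T-\mathbf I)\big),\tag{1.3}
$$

with one sign for each slice. The overall covariance is the identity. We measure the marginal and pairwise effects by

$$
a=\frac{n\mu^2}{2\log p},\qquad b=\frac{n\rho^2}{2\log p}.
$$

When $a<1$, the marginal statistic of a relevant predictor falls below the largest null statistics. We will analyze the following algorithm, in which $\pi$ is the posterior on models of size at most $K$ defined in Section 2.

*The Gibbs sampler.*

- Start from a nonrandom model $\mathcal C_0$, for example the empty one.
- Given the current model $\mathcal C$, draw $j$ uniformly from $\{1,\dots,p\}$. Form $\mathcal C'$ by adding $j$ if it is absent and deleting it otherwise.
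- If $|\mathcal C'|\le K$, move to $\mathcal C'$ with probability $\pi(\mathcal C')/\{\pi(\mathcal C)+\pi(\mathcal C')\}$. Repeat.

Each update evaluates one new model, and we measure cost by the number of evaluations.

To illustrate, set the prior constant $\kappa$ of Section 2 to $1.01$. With $a=0.9$, $b=1$ and $s\ge2$, SIRI with the matching threshold stops at the empty model, and a scan of all pairs costs $p^2$. The sampler finds $\mathcal A$ in $p^{1.11+o(1)}$ updates. With $a=0$, $b=0.1$ and $s\ge22$, no sum of statistics involving $20$ predictors each can separate the data from noise. The sampler finds $\mathcal A$ in $p^{6.61+o(1)}$ updates.

### 1.3. Related work

Yang, Wainwright and Jordan (2016) proved rapid mixing for Bayesian variable selection in linear regression. Zhou et al. (2022) treated informed proposals, and Zhou and Chang (2023) treated graphical models. These results rest on conditions under which every wrong model has a neighbor of higher posterior probability, so that greedy search also succeeds. Kumar et al. (2026) constructed special polynomial-time samplers for sparse linear regression. To our knowledge, the running time exponent of the standard sampler has not been determined for a variable selection posterior whose local modes defeat stepwise search.

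Barriers to local sampling have been studied for planted cliques [Jerrum (1992)], sparse principal components [Ben Arous, Wein and Zadik (2020)] and other sparse models [Chen, Sheehan and Zadik (2024)]. Example (1.3) is close to sparse principal component analysis, for which Ding et al. (2024) obtained a tradeoff between time and sample size by enumerating subsets. Our factor $1/4$ has a classical analogue: in a dense random graph, cliques are most numerous at half the maximal size.

The quantity $\Gamma$ is the critical depth of simulated annealing [Hajek (1988); Holley and Stroock (1988)], evaluated on a population landscape. That theory concerns a fixed finite state space. Here the landscape is random, there are about $p^K$ states, and the noise among the redundant predictors is of the same order as the barriers. Our task is to show that this noise leaves the exponent unchanged.

Other approaches to interactions include screening [Fan et al. (2016)], stepwise likelihood search [Li and Liu (2019)] and randomized pair search [Thanei, Meinshausen and Shah (2018)]. Joshi, Misiakiewicz and Srebro (2024) characterized statistical query complexity for fixed effects by an integer exponent. The exponents below depend on the sizes of the effects.

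Section 2 defines the posterior and its depth. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Variable selection via a Bayesian sliced inverse model

Let $\mathcal M=\{\mathcal C:|\mathcal C|\le K\}$, where $K\ge s\ge1$. We assume that the overall mean of $\mathbf X$ is zero and write $\Sigma$ for its overall covariance.

### 2.1. The posterior distribution

In dimension $d$, give a covariance matrix $\Omega$ the inverse Wishart prior with $d+2$ degrees of freedom and identity scale. Given $\Omega$, give the mean the prior $\mathrm{MVN}(0,\Omega)$. Under model $\mathcal C$, the parameters of $\mathbf X_{\mathcal C}$ receive this prior independently in each slice. The regression of $\mathbf X_{\mathcal C^c}$ on $\mathbf X_{\mathcal C}$ receives the prior induced by the $p$-dimensional version.

These priors are consistent under marginalization, and make the marginal and regression parameters independent [Geiger and Heckerman (2002)]. The Bayes factor against the empty model is therefore

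$$
\mathrm{BF}(\mathcal C)=\frac{\prod_h f(\mathbf x^{(h)}_{\mathcal C})}{f(\mathbf x_{\mathcal C})}.
$$

Here $\mathbf x^{(h)}$ denotes the data in slice $h$. Up to a factor that cancels, the marginal likelihood of $n$ observations in dimension $d$ is

$$
f(\mathbf x)=(n+1)^{-d/2}\prod_{i=1}^d\frac{\mathsf G\{(n+2+i)/2\}}{\mathsf G\{(2+i)/2\}}\cdot
\det\Big(\mathbf I+n\widehat\Sigma+\frac n{n+1}\bar{\mathbf x}\bar{\mathbf x}^T\Big)^{-(n+d+2)/2},\tag{2.1}
$$

where $\mathsf G$ is the gamma function.

Fix $\kappa>1$ and put $\nu(d)=(H-1)d(d+3)/2$. We use the model prior proportional to $p^{-\kappa|\mathcal C|}n^{\nu(|\mathcal C|)/2}$, so that

$$
\pi(\mathcal C)\propto p^{-\kappa|\mathcal C|}\,n^{\nu(|\mathcal C|)/2}\,\mathrm{BF}(\mathcal C),\qquad \mathcal C\in\mathcal M.\tag{2.2}
$$

The power of $n$ offsets the dimension penalty of the diffuse parameter prior, leaving $\kappa\log p$ as the price of a predictor. If $K^2\log n=o(\log p)$, this factor is $p^{o(1)}$ and can be omitted without changing any result.

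### 2.2. The population score and its depth

Define

$$
I(\mathcal C)=\frac12\Big\{\log\det\Sigma_{\mathcal C}-\sum_h\omega_h\log\det\Sigma_{h,\mathcal C}\Big\},
$$

$$
u(\mathcal C)=\frac{nI(\mathcal C)}{\log p},\qquad V(\mathcal C)=u(\mathcal C)-\kappa|\mathcal C|.
$$

The increment $2\{I(\mathcal C\cup\{j\})-I(\mathcal C)\}$ is the limit $D^*_{j|\mathcal C}$ of the SIRI statistic. A *path* is a sequence in $\mathcal M$ whose consecutive members differ by one predictor.

**Definition 1 (Depth).** The depth of a model is

$$
\gamma(\mathcal C)=V(\mathcal C)-\max_{\text{paths from }\mathcal C\text{ to }\mathcal A}\ \ \min_{\mathcal B\text{ on the path}}V(\mathcal B),
$$

and $\Gamma=\max_{\mathcal C\in\mathcal M}\gamma(\mathcal C)$.

Thus $\gamma(\mathcal C)$ is the smallest temporary loss of score that must be accepted in going from $\mathcal C$ to the truth.

## 3. Theoretical results

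All limits are taken as $p\to\infty$. The sample size, the sizes $s$ and $K$, and the parameters of (1.1) may depend on $p$.

### 3.1. Running time of the Gibbs sampler

**Condition 1.** The number of slices is fixed, the $\omega_h$ are bounded away from zero, and the eigenvalues of $\Sigma$ lie in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.

**Condition 2.** The quantity $M=K+u(\mathcal A)$ satisfies $M^3\log\log p=o(\log p)$ and $M^3\log p=o(n)$.

**Condition 3.** For a constant $c>0$, $V(\mathcal A)\ge V(\mathcal C)+c$ for every $\mathcal C\in\mathcal M\setminus\{\mathcal A\}$.

Condition 1 allows redundant predictors to be correlated with each other and with the relevant ones. Condition 2 describes weak effects. It holds, for example, when $K$ is fixed, $n/\log p\to\infty$ and the effects are of order $\sqrt{\log p/n}$. When $\log p$ is a fractional power of $n$, it also lets $s$ grow as a power of $n$. Condition 3 says that the true model has the best population score.

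Let $\mathcal C_T$ be the state after $T$ updates, and let $T_{\mathcal A}$ be the first time the state is $\mathcal A$. Probabilities refer to both the data and the sampler.

**Theorem 1.** *Assume model (1.1) and Conditions 1 and 2. Let $\mathcal C_0\ne\mathcal A$ be any nonrandom initial model, and fix $\varepsilon>0$.*

(a) *The Gibbs sampler satisfies*
$$
\Pr\big(p^{1+\gamma(\mathcal C_0)-\varepsilon}\le T_{\mathcal A}\le p^{1+\Gamma+\varepsilon}\big)\to1.
$$
*In particular, $\log T_{\mathcal A}/\log p-(1+\Gamma)\to0$ in probability when $\mathcal C_0$ has maximal depth.*

(b) *Every $\pi$-reversible chain that changes at most one predictor per step satisfies $\Pr(T_{\mathcal A}\ge p^{\gamma(\mathcal C_0)-\varepsilon})\to1$. Its transition probabilities may depend arbitrarily on the data.*

(c) *If Condition 3 also holds, then $\pi(\mathcal A)\to1$ in probability, and the Gibbs sampler satisfies $\Pr(\mathcal C_T=\mathcal A)\to1$ for any nonrandom $T\ge p^{1+\Gamma+\varepsilon}$.*

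The exponent depends only on the population score. When $\Gamma=0$, the sampler has the same linear exponent as SIRI. Part (b) shows that informed reversible samplers, which score all $p$ neighbors at each step, cannot improve the worst-start exponent. The initial model must not be chosen from the data, since such a choice could place the chain in a mode created by noise.

### 3.2. Comparison with stepwise and exhaustive search

The natural competitor is a stepwise procedure that looks further ahead.

**Definition 2 ($t$-step detectable).** The set $\mathcal A$ is $t$-step detectable if, for every $\mathcal C\ne\mathcal A$ in $\mathcal M$, a model in $\mathcal M$ with larger $V$ can be obtained by adding at most $t$ predictors or by deleting at most $t$ predictors.

This is the population requirement for stepwise search with moves of size $t$, each of which costs $p^{t+o(1)}$. The case $t=1$ corresponds to the SIRI steps with threshold $2\kappa\log p/n$.

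Let $\chi$ be the condition number of $\Sigma$, and put

$$
k=2\chi,\qquad c_k=\max_{0\le x\le1}(x-x^k)=(1-1/k)\,k^{-1/(k-1)}<1.
$$

**Theorem 2.** *Under model (1.1) and Conditions 1 and 2, if $\mathcal A$ is $t$-step detectable, then*
$$
\Gamma\le\kappa(c_kt+k-1)+o(1).
$$
*If $\Sigma=\mathbf I$, this is $\Gamma\le\kappa(t/4+1)+o(1)$.*

For $\kappa$ near one, the sampler replaces the cost $p^t$ by about $p^{t/4+2}$ when the predictors are uncorrelated. Under correlation it saves a power of $p$ whenever $\kappa c_k<1$ and $t$ is large. It does not need to know $t$.

**Corollary 1.** *Assume model (1.1), Conditions 1–3 and $\Sigma=\mathbf I$. Let $\delta=\min_{j\in\mathcal A}D^*_{j|\mathcal A\setminus\{j\}}$. Then*
$$
\Gamma\le(1+o(1))\Big[\min\Big\{\frac{\kappa s}4,\ \frac{\kappa^2s\log p}{n\delta}\Big\}+\frac{3\kappa}2\Big].
$$

No detectability assumption is needed here. The first term compares with the exponent $s$ of exhaustive search. The second shows how more data shorten the computation.

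**Example 1.** Consider (1.3) with fixed $a<1$, $b>0$, $s$ and $K$. Put $m_\kappa=1+2(\kappa-a)/b$, and suppose that $s>m_\kappa$. By (A.3) below, a model consisting of $i$ relevant predictors has

$$
u=ai+b\binom i2+o(1),\qquad V=\frac b2\,i(i-m_\kappa)+o(1).
$$

The limiting score is convex in $i$, and every redundant predictor lowers it by $\kappa$. Condition 3 holds, and

$$
\Gamma=\gamma(\varnothing)+o(1)=\max_{i\in\{0,\dots,s\}}\frac b2\,i(m_\kappa-i)+o(1).\tag{3.1}
$$

This gives the exponents in Section 1.2.

Now let $a=0$ and let $m_\kappa$ be a noninteger. The smallest $t$ in Definition 2 is $\lfloor m_\kappa\rfloor+1$, and (3.1) gives

$$
\Gamma+o(1)\ge\frac{\kappa^2}{2b}+\frac\kappa2\ge\frac{\kappa t}4.
$$

For $\Sigma=\mathbf I$, Theorem 2 is therefore sharp to within the additive constant $\kappa$. Also $\delta\sim(s-1)\rho^2$. Taking $s=t$ and $b$ small shows that both leading constants in Corollary 1 are sharp.

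### 3.3. Limits for other procedures

The next result shows that the posterior uses the data efficiently, and that the weakness of small moves is not peculiar to likelihood scores. Take $\Sigma=\mathbf I$. Let $\mathbb P_1$ be the law of the data after a uniformly random relabeling of the predictors. Let $\mathbb P_0$ be the law under which all predictors are independent standard normal in every slice.

**Theorem 3.** *Assume model (1.1), Conditions 1 and 2 and $\Sigma=\mathbf I$. Fix $0<c<1$.*

(a) *If $u(\mathcal A)-u(\mathcal B)\le(1-c)|\mathcal A\setminus\mathcal B|$ for some $\mathcal B\subsetneq\mathcal A$, then every procedure selects the true set with $\mathbb P_1$-probability tending to zero.*

(b) *Suppose that $u(\mathcal B)\le(1-c)|\mathcal B|$ for all $\mathcal B\subset\mathcal A$ with $|\mathcal B|\le t$. Let $F$ be a sum of statistics, each depending on the slice labels and at most $t$ columns of the design, with finite second moments. Then*
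$$
|\mathbb E_1F-\mathbb E_0F|=o\big(\sqrt{\operatorname{Var}_0F}+\sqrt{\operatorname{Var}_1F}\big).
$$

By part (a), if any procedure is consistent with $n$ observations, then Condition 3 holds with $\kappa'n$ observations for every fixed $\kappa'>\kappa$. Since $\kappa$ can be arbitrarily close to one, Corollary 1 applies arbitrarily close to the information-theoretic limit.

Part (b) covers polynomials of degree $t$ and counts of significant $t$-variable models. For every $t$ and $\varepsilon>0$, there is a model in which all these statistics fail while the sampler succeeds in $p^{1+\varepsilon}$ updates. To see this, take $a=1-x$, $\kappa=1+x$, $b=x/t$ and $s=4t+2$ in Example 1. Part (b) applies with $c=x/2$, and the maximum in (3.1) tends to zero with $x$.

## 4. Concluding remarks

The suggestion of Jiang and Liu (2014) is correct. A stepwise procedure must find a group of predictors that pays its whole penalty at once. The sampler benefits from partial evidence, and its cost is set by the largest deficit along the best path. For pairwise effects among uncorrelated predictors, that deficit is at most about a quarter of the penalty.

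The results are asymptotic and concern the normal model under Condition 2. Theorem 1(b) does not cover tempering or large block moves. Theorem 3(b) restricts the form of a statistic, not its running time. We do not claim that the sampler is the fastest of all algorithms, or that $c_k$ is sharp for correlated predictors. Lemma 3 below makes no distributional assumption, and may be useful for other posteriors, such as those for discrete genotypes in Zhang and Liu (2007).

## Appendix: Proofs

Write $L=\log p$. Error terms are uniform over $\mathcal M$.

We use a standard inequality for Gaussian quadratic forms. Let $F$ be a polynomial of degree at most two in independent standard normal variables. If its variance is $v$ and its quadratic part has operator norm $w$, then

$$
\Pr(F-\mathbb EF\ge y)\le\exp\{-y^2/(2v+4wy)\}.\tag{A.1}
$$

Indeed, diagonalization bounds the centered log moment generating function by $\lambda^2v/\{2(1-2\lambda w)\}$ for $0\le\lambda<1/(2w)$.

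### A.1. Quadratic approximation of the posterior

Let $P_h$ be the law of $\mathbf X$ in slice $h$, and let $Q=\mathrm{MVN}(0,\Sigma)$. Let $\mathcal P_{\mathcal C}\subset L^2(Q)$ consist of the centered polynomials of degree at most two in $\mathbf x_{\mathcal C}$, and write $\mathcal P=\mathcal P_{\{1,\dots,p\}}$.

Define $\zeta_h,\widehat\zeta_h\in\mathcal P$ by requiring that $\langle\zeta_h,g\rangle$ be the $P_h$-mean of $g\in\mathcal P$, and that $\langle\widehat\zeta_h,g\rangle$ be its sample mean in slice $h$. Give $\mathcal P^H$ the inner product $\sum_h\omega_h\langle g_h,g'_h\rangle$, and set

$$
\theta=\sqrt n\,(\zeta_h)_h,\qquad \xi=\sqrt n\,(\widehat\zeta_h-\zeta_h)_h.
$$

Let $\Pi_{\mathcal C}$ be the orthogonal projection onto $\{g\in\mathcal P_{\mathcal C}^H:\sum_h\omega_hg_h=0\}$.

The law $Q$ has the same first two moments as $\sum_h\omega_hP_h$, so $\sum_h\omega_h\zeta_h=0$. By (1.1), the conditional law of $\mathbf X_{\mathcal A^c}$ given $\mathbf X_{\mathcal A}$ is the same under $Q$ and every $P_h$. Hence $\zeta_h\in\mathcal P_{\mathcal A}$ and $\theta=\Pi_{\mathcal A}\theta$.

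Let $E_{\mathcal C}$ be the linear span of the coordinates in $\mathcal C$, and let $R_{\mathcal C}$ be the projection onto it. The Hermite decomposition identifies $\mathcal P_{\mathcal C}$ with the direct sum of $E_{\mathcal C}$ and its symmetric tensor square. On each component of $\theta$,

$$
\Pi_{\mathcal C}\quad\text{acts as}\quad R_{\mathcal C}\oplus(R_{\mathcal C}\otimes R_{\mathcal C}).\tag{A.2}
$$

**Lemma 1.** *Assume Conditions 1 and 2.*

(a) *We have $\|\theta\|^2=O(ML)$ and $nI(\mathcal C)=\frac12\|\Pi_{\mathcal C}\theta\|^2+o(L)$.*

(b) *Fix $\epsilon\in(0,1)$. For large $p$, every nonrandom projection $\Pi$ onto a subspace of some $\mathcal P_{\mathcal C}^H$, $\mathcal C\in\mathcal M$, satisfies*
$$
\Pr\big(\tfrac12\|\Pi\xi\|^2\ge x\big)\le\exp\{C_\epsilon K^2-(1-\epsilon)x\},\qquad0\le x\le4KL.
$$

(c) *With probability tending to one, all $\mathcal C\in\mathcal M$ satisfy $\frac12\|\Pi_{\mathcal C}\xi\|^2\le3KL$ and*
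$$
\ell(\mathcal C)=\tfrac12\|\Pi_{\mathcal C}(\theta+\xi)\|^2+o(L),\qquad
\log\frac{\pi(\mathcal C)}{\pi(\varnothing)}=\ell(\mathcal C)-\kappa|\mathcal C|L+o(L).
$$

*Proof.* Transform $\mathbf x_{\mathcal C}$ linearly so that it is standard normal under $Q$. A law with mean $v$ and second moment matrix $\mathbf I+E$ is represented by an element $z\in\mathcal P_{\mathcal C}$ with $\|z\|^2=|v|^2+\|E\|_F^2/2$. The normal law with these moments has Kullback–Leibler divergence from the standard normal equal to

$$
\Psi(z)=\tfrac12\{\operatorname{tr}E-\log\det(\mathbf I+E-vv^T)\}
=\tfrac12\|z\|^2+O(\|z\|^3).\tag{A.3}
$$

The expansion holds for small $\|z\|$ with an absolute constant, and $\Psi$ is convex. If $z_h$ represents the population moments in slice $h$, then

$$
I(\mathcal C)=\sum_h\omega_h\Psi(z_h)-\Psi\Big(\sum_h\omega_hz_h\Big),\tag{A.4}
$$

because the trace terms cancel. With sample moments, the right side equals $\ell(\mathcal C)/n$.

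For $\mathcal C=\mathcal A$, (A.4) gives $\sum_h\omega_h\Psi(\zeta_h)\le ML/n=o(1)$. Convexity and (A.3) imply $\|\zeta_h\|^2=O(ML/n)$. For any other model, $z_h$ is a projection of $\zeta_h$. Part (a) follows, since $n(ML/n)^{3/2}=o(L)$.

For a unit vector $g\in\mathcal P_{\mathcal C}^H$, write $h(i)$ for the slice of observation $i$. Then

$$
\langle\xi,g\rangle=n^{-1/2}\sum_i\{g_{h(i)}(\mathbf x_i)-\mathbb Eg_{h(i)}(\mathbf x_i)\}.
$$

The transformed slice means and covariances are within $o(1)$ of $0$ and $\mathbf I$. This Gaussian quadratic polynomial therefore has variance $1+o(1)$, and its quadratic part has operator norm $O(n^{-1/2})$. By (A.1), its upper tail at $y$ is at most $\exp\{-(1-o(1))y^2/2\}$ when $y^2\le8KL=o(n)$. The range of $\Pi$ has dimension $O(K^2)$. A union bound over a sufficiently fine net of its unit sphere proves (b).

Apply (b) to each space $\mathcal P_{\mathcal C}^H$, with $\epsilon=1/2$ and $x=3KL$. There are at most $(p+1)^K$ models, so with probability tending to one none exceeds this level. All sample representers then have squared norm $O(ML/n)$, and (A.3) and (A.4) give the expansion of $\ell$.

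On the same event, all the sample means tend to zero, and all the sample covariances have eigenvalues bounded above and away from zero. Stirling's formula in (2.1) gives

$$
\log f(\mathbf x)=-\frac{nd}2\log(2e)-\frac n2\log\det\widehat\Sigma-\frac{d(d+3)}4\log n+O\{d^2\log(d+1)\}.
$$

Apply this to each slice and to the pooled sample. It yields $\log\mathrm{BF}(\mathcal C)=\ell(\mathcal C)-\frac12\nu(|\mathcal C|)\log n+o(L)$, which proves (c). ∎

### A.2. Proof of Theorem 1 in Section 3.1

We first isolate a small set of predictors that carries almost all the signal.

**Lemma 2.** *Assume Conditions 1 and 2. There is a nonrandom set $\mathcal S\supset\mathcal A\cup\mathcal C_0$ such that $\mathcal M_0=\{\mathcal B\in\mathcal M:\mathcal B\subset\mathcal S\}$ has $m=p^{o(1)}$ members and*
$$
u(\mathcal C)=u(\mathcal C\cap\mathcal S)+o(1),\qquad\mathcal C\in\mathcal M.\tag{A.5}
$$
*For a constant $\epsilon>0$, with probability tending to one, all $\mathcal B\in\mathcal M_0$ satisfy*
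$$
\pi(\mathcal B)/\pi(\varnothing)=p^{V(\mathcal B)+o(1)},\tag{A.6}
$$
$$
\sum_{\mathcal C\ne\mathcal B:\ \mathcal C\cap\mathcal S=\mathcal B}\pi(\mathcal C)\le p^{-\epsilon}\pi(\mathcal B).\tag{A.7}
$$

*Proof.* Join $i$ and $j$ when $|\Sigma_{ij}|>L^{-2}$. Since $\sum_j\Sigma_{ij}^2\le\tau_{\max}^2$, every degree is at most $\tau_{\max}^2L^4$. Let $\mathcal S$ consist of $\mathcal C_0$ and all predictors within distance $K$ of $\mathcal A$. Then $\log m=O(K^2\log L)=o(L)$.

Given $\mathcal C$, let $\mathcal D\subset\mathcal C$ be the part connected to $\mathcal A$ in the subgraph induced on $\mathcal A\cup\mathcal C$. Then $\mathcal D\subset\mathcal C\cap\mathcal S$, and no edge joins $\mathcal C\setminus\mathcal D$ to $\mathcal A\cup\mathcal D$.

For a unit vector $v\in E_{\mathcal A}$, the residual $r=v-R_{\mathcal D}v$ is a combination of the coordinates in $\mathcal A\cup\mathcal D$. Its coefficient vector has norm at most $\tau_{\min}^{-1/2}$. Its covariance with $X_i$ is zero for $i\in\mathcal D$ and $O(\sqrt K/L^2)$ for $i\in\mathcal C\setminus\mathcal D$. Therefore

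$$
\|(R_{\mathcal C}-R_{\mathcal D})v\|=\|R_{\mathcal C}r\|=O(K/L^2).
$$

By (A.2) and the nesting of the projections,

$$
\|(\Pi_{\mathcal C}-\Pi_{\mathcal C\cap\mathcal S})\theta\|^2
\le\|(\Pi_{\mathcal C}-\Pi_{\mathcal D})\theta\|^2=O(K^2M/L^3)=o(1).\tag{A.8}
$$

This proves (A.5).

By Lemma 1(b), with probability tending to one, $\|\Pi_{\mathcal B}\xi\|^2=O(K^2\log L)$ throughout $\mathcal M_0$. The cross term with $\theta$ is then $O\{(MLK^2\log L)^{1/2}\}=o(L)$. Lemma 1(a) and (c) give (A.6).

For $\mathcal B\in\mathcal M_0$ and nonempty $\mathcal N\subset\mathcal S^c$ with $\mathcal B\cup\mathcal N\in\mathcal M$, put

$$
Z_{\mathcal B,\mathcal N}=\tfrac12\|(\Pi_{\mathcal B\cup\mathcal N}-\Pi_{\mathcal B})\xi\|^2.
$$

On the event in Lemma 1(c), $Z_{\mathcal B,\mathcal N}\le3KL$, and (A.8) gives

$$
\pi(\mathcal B\cup\mathcal N)/\pi(\mathcal B)=p^{-\kappa|\mathcal N|+o(1)}\exp(Z_{\mathcal B,\mathcal N}).
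$$

Take $\epsilon=\min\{1/3,(\kappa-1)/6\}$. For integers $1\le d\le K$ and $0\le x\le3KL$, count the pairs $(\mathcal B,\mathcal N)$ with $|\mathcal N|=d$ and $Z_{\mathcal B,\mathcal N}\ge x$. By Lemma 1(b), the expected count is at most $p^{d+o(1)}e^{-(1-\epsilon)x}$.

There are $O(K^2L)$ choices of $(d,x)$. By Markov's inequality, with probability tending to one every count is at most $p^{d+\epsilon}e^{-(1-\epsilon)x}$. In particular, the count vanishes for $x>2dL$. For large $p$ it follows that

$$
\sum_{|\mathcal N|=d}\exp(Z_{\mathcal B,\mathcal N})
\le\sum_{0\le x\le2dL}p^{d+\epsilon}e^{\epsilon x+1}\le p^{(1+4\epsilon)d}.
$$

Multiplying by $p^{-\kappa d+o(1)}$ and summing over $d\ge1$ proves (A.7). ∎

Inequality (A.7) does not exclude deep local modes involving predictors outside $\mathcal S$. The next lemma shows that they are unlikely to delay the sampler. It uses the standard connection between reversible chains and electrical networks [Lyons and Peres (2016), Chapter 2].

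**Lemma 3.** *Let $\pi$ be any positive distribution on $\mathcal M$ that satisfies (A.7) with $\eta\le1$ in place of $p^{-\epsilon}$. For $\mathcal B\in\mathcal M_0$, let $\phi(\mathcal B)$ be the maximum, over paths in $\mathcal M_0$ from $\mathcal B$ to $\mathcal A$, of the smallest value of $\pi$ on the path. Put $\Delta=\max_{\mathcal B\in\mathcal M_0}\pi(\mathcal B)/\phi(\mathcal B)$. From $\mathcal C_0\in\mathcal M_0\setminus\{\mathcal A\}$, the Gibbs sampler satisfies*
$$
\Pr(T_{\mathcal A}>T)\le\frac{4m^3p\Delta}T+2m^4\eta,\qquad
\Pr(T_{\mathcal A}\le T)\le\frac{2m^2T\phi(\mathcal C_0)}{p\,\pi(\mathcal C_0)}.
$$
*The second bound, multiplied by $p$, holds for every $\pi$-reversible single-site chain.*

*Proof.* Let $P$ be the transition matrix. The conductance $\pi(\mathcal C)P(\mathcal C,\mathcal C')$ between neighboring models lies between one half and one times $\min\{\pi(\mathcal C),\pi(\mathcal C')\}/p$.

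Call $\{\mathcal C:\mathcal C\cap\mathcal S=\mathcal B\}$ the fiber over $\mathcal B$. Edges between distinct fibers have the form $(\mathcal B\cup\mathcal N,\mathcal B'\cup\mathcal N)$, with $\mathcal B,\mathcal B'$ neighbors in $\mathcal M_0$. For given $\mathcal B,\mathcal B'$, those with $\mathcal N\ne\varnothing$ have total conductance at most

$$
\eta\min\{\pi(\mathcal B),\pi(\mathcal B')\}/p.\tag{A.9}
$$

Start from $\mathcal B_0\in\mathcal M_0\setminus\{\mathcal A\}$ and put

$$
\lambda=\phi(\mathcal B_0),\qquad
\mathcal W=\{\mathcal A\}\cup\{\mathcal B\in\mathcal M_0:\phi(\mathcal B)>\lambda\}.
$$

If $\mathcal B\in\mathcal M_0\setminus\mathcal W$ is a neighbor of $\mathcal B'\in\mathcal W$, then

$$
\min\{\pi(\mathcal B),\pi(\mathcal B')\}\le\lambda.\tag{A.10}
$$

Otherwise a path through $\mathcal B'$ would give $\phi(\mathcal B)>\lambda$.

Let $\sigma$ be the entrance time into the fibers over $\mathcal W$. Let $G(\mathcal C,\mathcal C')$ be the expected number of visits to $\mathcal C'$ before $\sigma$, starting from $\mathcal C$. Reversibility and the strong Markov property give

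$$
\frac{G(\mathcal B_0,\mathcal C)}{\pi(\mathcal C)}
=\frac{G(\mathcal C,\mathcal B_0)}{\pi(\mathcal B_0)}
\le\frac{G(\mathcal B_0,\mathcal B_0)}{\pi(\mathcal B_0)}
\le\frac{2mp}\lambda.\tag{A.11}
$$

For the last inequality, the third ratio is the effective resistance between $\mathcal B_0$ and the target fibers. It is at most the resistance of a simple path attaining $\phi(\mathcal B_0)$. That path has fewer than $m$ edges, each of resistance at most $2p/\lambda$.

The fiber over any $\mathcal B\notin\mathcal W$ has mass at most $2\pi(\mathcal B)\le2\Delta\lambda$. Summing (A.11) over these fibers gives

$$
\mathbb E\sigma\le4m^2p\Delta.
$$

The probability of entering through an edge $(\mathcal C,\mathcal C')$ is $G(\mathcal B_0,\mathcal C)P(\mathcal C,\mathcal C')$. Thus (A.9)–(A.11) give

$$
\Pr(\mathcal C_\sigma\notin\mathcal M_0)\le\frac{2mp}\lambda\cdot\frac{m^2\eta\lambda}p=2m^3\eta.
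$$

Outside this event, the chain is at $\mathcal A$ or at a member of $\mathcal M_0$ with strictly larger $\phi$. Repeat the argument, stopping at $\mathcal A$ or at the first stage that ends outside $\mathcal M_0$. There are at most $m$ stages. Their expected total length is at most $4m^3p\Delta$, and the second kind of stop has probability at most $2m^4\eta$. Markov's inequality proves the first bound.

For the second bound, take $\mathcal B_0=\mathcal C_0$. By (A.9) and (A.10), the edges entering the target fibers have total conductance at most $2m^2\lambda/p$. Stationarity gives $P^i(\mathcal C_0,\mathcal C)\le\pi(\mathcal C)/\pi(\mathcal C_0)$ for every $i$. A union bound over the first $T$ steps proves the claim.

For a general reversible single-site chain, each conductance is at most $\min\{\pi(\mathcal C),\pi(\mathcal C')\}$. The same argument applies without the factor $1/p$. ∎

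*Proof of Theorem 1.* By (A.5), deleting a predictor outside $\mathcal S$ raises $V$ when $p$ is large. Intersecting a path with $\mathcal S$ therefore does not lower its minimum score. So the depth of a member of $\mathcal M_0$ can be computed within $\mathcal M_0$.

From any other $\mathcal C$, one can first delete the predictors outside $\mathcal S$. This gives $\gamma(\mathcal C)\le\gamma(\mathcal C\cap\mathcal S)$, so $\Gamma$ is attained in $\mathcal M_0$.

On the event in Lemma 2, it follows that

$$
\Delta=p^{\Gamma+o(1)},\qquad \pi(\mathcal C_0)/\phi(\mathcal C_0)=p^{\gamma(\mathcal C_0)+o(1)}.
$$

Since $m=p^{o(1)}$ and $\eta=p^{-\epsilon}$, Lemma 3 proves (a) and (b).

Under Condition 3, (A.6) and (A.7) give

$$
\frac{1-\pi(\mathcal A)}{\pi(\mathcal A)}\le\eta+2mp^{-c+o(1)}\to0.
$$

By stationarity, this ratio bounds the probability that a chain started at $\mathcal A$ is elsewhere at any given time. The strong Markov property at $T_{\mathcal A}$ proves (c). ∎

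### A.3. Proofs of Theorem 2 and Corollary 1 in Section 3.2

Put $u_0(\mathcal C)=\|\Pi_{\mathcal C}\theta\|^2/(2L)$ and $V_0(\mathcal C)=u_0(\mathcal C)-\kappa|\mathcal C|$. By Lemma 1(a), replacing $V$ by $V_0$ changes all scores and depths by $o(1)$.

**Lemma 4.** *For $\mathcal B\subset\mathcal C$ in $\mathcal M$,*
$$
\sum_{j\in\mathcal C\setminus\mathcal B}\{u_0(\mathcal C)-u_0(\mathcal C\setminus\{j\})\}\le k\{u_0(\mathcal C)-u_0(\mathcal B)\}.
$$

*Proof.* Let $D_j=R_{\mathcal C}-R_{\mathcal C\setminus\{j\}}$. This is the projection onto the residual of $X_j$ given the other predictors in $\mathcal C$. The Gram matrix of the normalized residuals is $\Sigma_{\mathcal C}^{-1}$ rescaled to have unit diagonal, so its norm is at most $\chi$. For $j\notin\mathcal B$, the residual lies in the range of $D=R_{\mathcal C}-R_{\mathcal B}$. Hence

$$
\sum_{j\in\mathcal C\setminus\mathcal B}D_j\preceq\chi D.
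$$

For the quadratic part,

$$
\begin{aligned}
\sum_j\big(R_{\mathcal C}^{\otimes2}-R_{\mathcal C\setminus\{j\}}^{\otimes2}\big)
&\preceq\sum_j(D_j\otimes R_{\mathcal C}+R_{\mathcal C}\otimes D_j)\\
&\preceq\chi(D\otimes R_{\mathcal C}+R_{\mathcal C}\otimes D)
\preceq2\chi\big(R_{\mathcal C}^{\otimes2}-R_{\mathcal B}^{\otimes2}\big).
\end{aligned}
$$

Apply these inequalities to the components of $\theta$, using (A.2). ∎

*Proof of Theorem 2.* Let $\mathcal B\subset\mathcal B'$ differ by $r\le t$ predictors. Starting from $\mathcal B'$, repeatedly delete the predictor outside $\mathcal B$ whose deletion lowers $u_0$ the least. This gives a path $\mathcal B=\mathcal B_0\subset\cdots\subset\mathcal B_r=\mathcal B'$. With $g_i=u_0(\mathcal B_i)-u_0(\mathcal B)\ge0$, Lemma 4 gives

$$
g_{i-1}\ge(1-k/i)g_i.\tag{A.12}
$$

For $i>k$, Bernoulli's inequality gives $1-k/i\ge\{(i-k)/(i-k+1)\}^k$. Telescoping yields

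$$
g_i\ge x_i^kg_r,\qquad x_i=(i+1-k)_+/r\in[0,1].
$$

Write $g_r=\kappa r+v$, where $v=V_0(\mathcal B')-V_0(\mathcal B)$. Since $i\le rx_i+k-1$,

$$
V_0(\mathcal B_i)-V_0(\mathcal B)\ge x_i^kv-\kappa(i-rx_i^k)\ge\min(v,0)-\kappa(c_kr+k-1).
$$

The path therefore falls at most $\kappa(c_kt+k-1)$ below its lower endpoint. It can be traversed in either direction.

By $t$-step detectability, every model is joined to $\mathcal A$ by additions and deletions of size at most $t$, each of which increases $V$. Replace each move by the path just constructed. All endpoints have $V$ at least its initial value, so neither the losses nor the approximation errors accumulate. This proves the theorem. ∎

*Proof of Corollary 1.* When $\Sigma=\mathbf I$, deleting a redundant predictor raises $V$ and $V_0$ by $\kappa$. By Condition 3, any proper subset of $\mathcal A$ is improved by adding the rest of $\mathcal A$. Theorem 2 applies with $t=s$ and gives the first bound.

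If $n\delta/(2L)\le2\kappa$, the first bound implies the second. Otherwise put

$$
\delta_0=\min_{j\in\mathcal A}\{u_0(\mathcal A)-u_0(\mathcal A\setminus\{j\})\}=(1+o(1))\frac{n\delta}{2L},\qquad
t=\Big\lfloor\frac{2\kappa s}{\delta_0}\Big\rfloor+2.
$$

Let $\mathcal B\subset\mathcal A$ omit $r>t$ predictors, and construct the path above with $\mathcal B'=\mathcal A$. Lemma 4 gives $g_r\ge r\delta_0/2$. By (A.12) with $k=2$,

$$
g_t\ge\frac{t(t-1)}{r(r-1)}\cdot\frac{r\delta_0}2>\kappa t.
$$

So adding $t$ predictors raises $V_0$. If $r\le t$, we can move directly to $\mathcal A$. The proof of Theorem 2, applied to $V_0$, now gives

$$
\Gamma\le\kappa(t/4+1)+o(1)\le\frac{\kappa^2s}{2\delta_0}+\frac{3\kappa}2+o(1).\qquad∎
$$

### A.4. Proof of Theorem 3 in Section 3.3

Since $\Sigma=\mathbf I$, model (1.1) has $\beta=0$, and the redundant predictors are independent standard normal. For $\mathcal B\subset\mathcal A$, let $\Lambda_{\mathcal B}$ be the likelihood ratio of the columns in $\mathcal B$ against $\mathbb P_0$.

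Under the true model, $\log\Lambda_{\mathcal B}$ is a Gaussian quadratic polynomial with mean $nI(\mathcal B)$. By Lemma 1(a), its variance is $O(ML)$ and its quadratic part has operator norm $o(1)$. Define

$$
\mathcal G=\big\{|\log\Lambda_{\mathcal B}-nI(\mathcal B)|\le cL/4\ \text{ for all }\mathcal B\subset\mathcal A\big\}.
$$

By (A.1), $\Pr(\mathcal G^c)\le2^{s+1}\exp(-c'L/M)\to0$ for a constant $c'>0$.

*Part (a).* Reveal the positions of the predictors in $\mathcal B$, and put $r=|\mathcal A\setminus\mathcal B|$. Use as reference the law under which these columns have their true distribution and all others are independent standard normal. For each placement of the remaining relevant predictors, the likelihood ratio is $\Lambda_{\mathcal A}/\Lambda_{\mathcal B}$. On $\mathcal G$ it is at most $p^{(1-c/2)r}$.

The reference law does not depend on the placement. Averaging over placements bounds the probability of correct selection by

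$$
\Pr(\mathcal G^c)+p^{(1-c/2)r}\Big/\binom{p-|\mathcal B|}r.
$$

This tends to zero because $s=p^{o(1)}$.

*Part (b).* We use the notion of coordinate degree [Hopkins (2018); Kunisky (2025)] and the conditioning argument of Bandeira et al. (2022).

Under $\mathbb P_0$ the columns are independent. Every square-integrable statistic therefore has an orthogonal Hoeffding decomposition indexed by sets of columns. For $\mathcal B\subset\mathcal A$ with $1\le|\mathcal B|\le t$,

$$
0\le\mathbb E_0(\Lambda_{\mathcal A}1_{\mathcal G}\mid\mathbf x_{\mathcal B})
\le\Lambda_{\mathcal B}\,1\{\Lambda_{\mathcal B}\le p^{(1-c/2)|\mathcal B|}\}.
$$

Since $\mathbb E_0\Lambda_{\mathcal B}=1$, the component of $\Lambda_{\mathcal A}1_{\mathcal G}$ indexed by $\mathcal B$ has squared norm at most $p^{(1-c/2)|\mathcal B|}$.

Let $\bar\Lambda$ be the average of $\Lambda_{\mathcal A}1_{\mathcal G}$ over relabelings. A given set of $r$ columns consists of relevant predictors with probability at most $(s/p)^r$. By the triangle inequality, the components of $\bar\Lambda$ of orders $1$ through $t$ have total squared norm at most

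$$
\sum_{r=1}^tp^r(s/p)^{2r}p^{(1-c/2)r}=\sum_{r=1}^t(s^2p^{-c/2})^r=o(1).
$$

The statistic $F-\mathbb E_0F$ has components only of these orders. Hence

$$
\big|\mathbb E_1\{(F-\mathbb E_0F)1_{\mathcal G}\}\big|
=\big|\mathbb E_0\{(F-\mathbb E_0F)\bar\Lambda\}\big|=o\big(\sqrt{\operatorname{Var}_0F}\big).
$$

The Cauchy–Schwarz inequality also gives

$$
\big|\mathbb E_1\{(F-\mathbb E_1F)1_{\mathcal G}\}\big|\le\sqrt{\Pr(\mathcal G^c)\operatorname{Var}_1F}.
$$

The two expectations differ by $\Pr(\mathcal G)(\mathbb E_1F-\mathbb E_0F)$, which completes the proof. ∎

## References

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.

Ben Arous, G., Wein, A. S. and Zadik, I. (2020). Free energy wells and overlap gap property in sparse PCA. In *Conference on Learning Theory*.

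Chen, Z., Sheehan, C. and Zadik, I. (2024). On the low-temperature MCMC threshold: The cases of sparse tensor PCA, sparse regression, and a geometric rule. Preprint.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.* **24**.

Fan, Y., Kong, Y., Li, D. and Lv, J. (2016). Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Ann. Statist.* **30**.

George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs sampling. *J. Amer. Statist. Assoc.* **88**.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* **13**.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* **115**.

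Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method.* Ph.D. thesis, Cornell Univ.

Jerrum, M. (1992). Large cliques elude the Metropolis process. *Random Structures Algorithms* **3**.

Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42** 1751–1786.

Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Kunisky, D. (2025). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. *Ann. Statist.* **53**.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**.

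Li, Y. and Liu, J. S. (2019). Robust variable and interaction selection for logistic regression and general index models. *J. Amer. Statist. Assoc.* **114**.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge Univ. Press.

Thanei, G.-A., Meinshausen, N. and Shah, R. D. (2018). The xyz algorithm for fast interaction search in high-dimensional data. *J. Mach. Learn. Res.* **19**.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44**.

Zhang, Y. and Liu, J. S. (2007). Bayesian inference of epistatic interactions in case-control studies. *Nature Genetics* **39**.

Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* **51**.

Zhou, Q., Yang, J., Vats, D., Roberts, G. O. and Rosenthal, J. S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *J. R. Stat. Soc. Ser. B* **84**.
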